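# The cube-root law: limits of laboratory design in a normal model for DNA-based biodiversity monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In DNA metabarcoding, each PCR rescales the reads of all species by an unknown factor, which obscures changes in biomass across sites. Spike-ins are the usual remedy, and Diana et al. quantified their benefit when each PCR contains one sample. We ask how much better a laboratory can do, with the same samples and number of PCRs, if extracts may be mixed in any proportions. We use the error-free normal version of their model, with known variances, independent sites and $S$ positively equicorrelated species. With $M$ samples per site, $K$ PCRs per sample and $S^\star$ spike-ins, the average posterior variance of site differences exceeds its value under perfect calibration by at least a constant multiple of

$$\frac{1}{MK\,[\,S^\star+\min\{S^{1/2},(MKS)^{1/3}\}\,]}.$$

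This holds for all fixed designs, and for all adaptive designs if the number of samples is polynomial in $S$. An example shows that some such restriction is needed. Explicit designs attain the bound up to a constant when $2\le K\le\sqrt S$. For fixed $M$ and $K\ge2$, the community is therefore worth order $S^{1/3}$ spike-ins. Under the same conditions it is worth order $S^{1/2}$ for the effect of a balanced binary covariate, given at least $\sqrt S$ PCRs. Finally, we give an explicit condition under which the unmixed design is exactly optimal among fixed designs.

*Keywords: adaptive design, crossed-effects model, environmental DNA, information inequality, sample pooling, spike-in*

## 1 Introduction

Metabarcoding surveys record many species at once from the DNA in environmental samples. Species are collected and amplified at different, unknown rates, so the natural target is the change in the biomass of each species from one site to another. The eDNAPlus framework of Diana et al. (2025) estimates such changes while following the noise through sample collection (Stage 1) and laboratory analysis (Stage 2).

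Diana et al. also studied design, using a normal approximation to their model. Suppose that each of $M$ samples per site is amplified $K$ times, together with $S^\star$ spike-ins, which are foreign sequences added in known amounts. Under a flat prior, the difference in log-biomass of species $s$ between two sites has posterior variance

$$\operatorname{Var}(l_1^s-l_2^s\mid y)=\frac2M\left\{\sigma^2+\frac{\sigma_y^2}{K}\left(1+\frac{\rho}{1+\rho S^\star}\right)\right\},\qquad \rho=\frac{\sigma_u^2}{\sigma_y^2}.\tag{1}$$

Here $\sigma^2$ and $\sigma_y^2$ are the noise variances at the two stages, and $\sigma_u^2$ is the variance of the *pipeline effect*, which all species in a PCR share. Equation (1) is from Proposition 4.1 of their arXiv version, with the factor 2 that appears in their proof restored.

The number $S$ of native species is absent from (1), although every one of them is exposed to the pipeline effect. In this paper we determine how far a different laboratory design can put these species to use.

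### 1.1 Mixed extracts and associated challenges

If two extracts of different composition are combined in known volumes, the composition of the mixture leans towards the extract with more DNA. A mixed PCR therefore compares the two amounts, whatever its pipeline effect.

The comparison has a price, because the reads in a mixed PCR can no longer be attributed to a single site. With a fixed number of PCRs, information about the community as a whole is bought with information about individual species. The possible designs include pairs, large pools, trace additions and mixtures chosen after seeing earlier reads. Mixing also makes the model nonlinear, so we cannot simply minimise a formula such as (1).

Our main result gives the order of the best trade-off. The key fact is that the price of light mixing is linear in the amount of mixing, whereas its benefit is quadratic.

### 1.2 Existing approaches

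Relative abundances from unmixed samples do not identify absolute changes (Nixon et al., 2022). Common responses are to constrain the parameters (Clausen and Willis, 2024), to measure total load separately (Barlow et al., 2020), or to add spike-ins. The calculation of Diana et al. is the closest work to ours. It evaluates one family of designs and does not bound what other designs can achieve.

The observation that mixtures reflect the amounts of template in their components is not ours. Parsons et al. (2015) modelled it for RNA mixtures, and Olson et al. (2020) inferred effective mixing proportions in titrations of DNA extracts. The measurement model of Clausen and Willis (2022) also allows mixed specimens. Pooling has been studied as a way of estimating population parameters cheaply (Kendziorski et al., 2003; Schisterman et al., 2010). Our constructions borrow the common-reference layout used for microarrays (see Kerr and Churchill, 2001).

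The lower bounds use the van Trees inequality (Gill and Levit, 1995) and Le Cam's two-point method (see Tsybakov, 2009). We know of no earlier lower bound over all mixing designs for this problem, or of an earlier derivation of the rates below.

### 1.3 Structure of the paper

Section 2 defines the model and the class of designs. Section 3 states the results for the no covariate and regression cases, and then examines adaptive designs and spike-ins. Section 4 discusses their scope. All proofs are in the Supplementary material.

## 2 Model

There are $n\ge2$ sites, $M$ samples per site, $S\ge2$ native species and $S^\star\ge0$ spike-ins. The laboratory runs $N=nMK$ PCRs, and $B=MK$ is the budget per site. We use $i$ for sites, $m$ for samples, $r$ for PCRs and $s$ for species. The symbol $J$ denotes a matrix of ones. All variances are known and positive, and random terms are independent unless stated otherwise.

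**Biomass availability.** The log-biomass of species $s$ at site $i$ is

$$l_i^s=a_i+\tau\xi_i^s,\qquad a_i\sim \mathrm N(0,\omega^2),\quad \xi_i^s\sim \mathrm N(0,1).$$

This is the eDNAPlus prior with independent sites and species covariance $\tau^2I+\omega^2J$. The term $a_i$ allows the whole community to be more abundant at one site than at another. Species baselines are absorbed into $\lambda_s$ below.

**Biomass collection.** Sample $m$ contains biomass $w_{im}^s=\exp(v_{im}^s)$, where

$$v_{im}^s=l_i^s+\zeta_{im}^s,\qquad (\zeta_{i1}^s,\dots,\zeta_{iM}^s)\sim \mathrm N(0,\sigma^2\Gamma).$$

The main case is $\Gamma=I$, for which we set $g=1$. To cover regression as well, we allow any positive definite correlation matrix $\Gamma$ with nonnegative entries and all row sums equal to $g$.

**Biomass analysis.** PCR $r$ receives volume $\pi_{rim}\ge0$ of extract $(i,m)$, with at least one volume positive. Its log-reads are

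$$y_r^s=\begin{cases}\lambda_s+u_r+\log\sum_{i,m}\pi_{rim}w_{im}^s+\varepsilon_r^s,&s\le S,\\[2pt] \lambda_s+u_r+\varepsilon_r^s,&S<s\le S+S^\star,\end{cases}$$

where $\lambda_s\sim\mathrm N(0,\sigma_\lambda^2)$, $u_r\sim\mathrm N(0,\sigma_u^2)$ and $\varepsilon_r^s\sim\mathrm N(0,\sigma_y^2)$.

A design $\mathcal D$ is *fixed* if all volumes are set in advance. It is *adaptive* if the volumes in PCR $r$ may depend on $y_1,\dots,y_{r-1}$. Our lower bounds extend to randomised designs by conditioning on the randomisation. The criterion is the average posterior variance of within-species change,

$$R(\mathcal D)=\frac{1}{Sn(n-1)}\sum_{s\le S}\sum_{i\ne i'}\mathbb E\operatorname{Var}(l_i^s-l_{i'}^s\mid y).$$

### 2.1 Special cases

The *standard design* $\mathcal D_0$ amplifies each extract $K$ times without mixing, as in Diana et al. Our benchmark $R_\infty$ is its criterion under perfect calibration, that is, when every $u_r$ is known.

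Both have closed forms. Let the index $j=0$ refer to the mean over species, and $j=1$ to contrasts between species. Put

$$d_0=1,\quad d_1=S-1,\qquad \nu_1=\tau^2+\frac{g\sigma^2}{M},\quad \nu_0=\nu_1+S\omega^2,\qquad \kappa_j=1-\frac{g\sigma^2}{M\nu_j},$$

$$\theta=\frac{\rho}{1+\rho(S+S^\star)},\qquad \eta=1-S\theta=\frac{1+\rho S^\star}{1+\rho(S+S^\star)},$$

$$F(x_0,x_1)=\frac2S\sum_{j=0}^1 d_j\left\{\frac{\kappa_jg\sigma^2}{M}+\frac{\kappa_j^2}{\nu_j^{-1}+x_jB/\sigma_y^2}\right\}.$$

Lemma 1 shows that

$$R_\infty=F(1,1),\qquad R(\mathcal D_0)=F(\eta,1),\qquad R(\mathcal D_0)-R_\infty\asymp\frac{1}{B(1+S^\star)}.\tag{2}$$

Throughout, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\tau,\omega,\sigma,\sigma_u,\sigma_y$ and $g$ unless we say otherwise. They may change from line to line. The last relation in (2) lets us express the excess variance of any design as an equivalent number of spike-ins.

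## 3 Study design

### 3.1 Theoretical results

We begin with a direct limit on improving (1), which involves no prior on biomass.

**Proposition 3.1.** *Let $\Gamma=I$. For every fixed or adaptive design and all estimators of the differences $l_i^s-l_{i'}^s$, the mean squared error, averaged over species and pairs of sites, has supremum over $l\in\mathbb R^{n\times S}$ at least*

$$\frac2M\left\{\sigma^2+\frac{\sigma_y^2}{K}\left(1+\frac{\rho}{1+\rho(S^\star+S-1)}\right)\right\}.$$

At best, then, a design turns each of the other $S-1$ species into a spike-in. Our main result shows that, in the model of Section 2, their worth is much smaller than this, but still unbounded.

**Proposition 3.2.** *Let $S_{\rm eq}=\min\{S^{1/2},(BS)^{1/3}\}$.*

*(a) Every fixed design satisfies*

$$R(\mathcal D)-R_\infty\ge\frac{c}{B(S^\star+S_{\rm eq})}.$$

*For any $A\ge1$, the same holds for every adaptive design when $nM\le S^A$, with $c$ depending also on $A$.*

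*(b) If $2\le K\le\sqrt S$, there is a fixed design with*

$$R(\mathcal D)-R_\infty\le\frac{C}{B(S^\star+S_{\rm eq})}.$$

These bounds concern the exact posterior of the nonlinear model. Part (b) uses the standard design when $S^\star\ge S_{\rm eq}$ or $S<18$. Otherwise it modifies the standard design in one of two ways.

- **Trace design, for $B\le4\sqrt S$.** At each site $i\ge2$, choose one PCR of extract $(i,1)$. Add to it extract $(1,1)$, at relative volume $t=\{B^2/(16S)\}^{1/3}$.
- **Composite design, for $B>4\sqrt S$.** Put $k=\lceil B/(4\sqrt S)\rceil$ and form the composites $\bar w_i=M^{-1}\sum_m w_{im}$. At each site, withdraw one PCR from each of $2k$ samples. Spend $k$ of these on $\bar w_i$ and $k$ on $\bar w_i+\bar w_1$.

The trace design shows where the exponent comes from. The addition raises the species-level variance by order at most $t/B^2$, and it determines the community-level difference with variance of order at most $1/(St^2)$. Balancing the two gives $B^{-4/3}S^{-1/3}$. Part (a) shows that no other arrangement covered by it improves on this order.

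For the regression case, let $n$ be even, with $X_i=1$ at half of the sites and $X_i=-1$ at the rest. Take $\Gamma=I$ and replace the model for availability by

$$l_i^s=\beta_0^s+X_i\beta^s+\tau\xi_i^s,$$

where the vectors $\beta_0$ and $\beta$ are independent $\mathrm N(0,\tau_\beta^2I+\omega_\beta^2J)$. All species may thus share an unknown response to the covariate. Let $R^\beta(\mathcal D)=S^{-1}\sum_s\mathbb E\operatorname{Var}(\beta^s\mid y)$, and let $R^\beta_\infty$ be its value for the standard design with every $u_r$ known.

**Proposition 3.3.** *If $2\le K\le\sqrt S$, then, over fixed designs,*

$$\inf_{\mathcal D}R^\beta(\mathcal D)-R^\beta_\infty\asymp\frac{1}{N\,[\,S^\star+\min\{S^{1/2},(NS)^{1/3}\}\,]},$$

*with constants depending only on the variances and $M$. The same holds over adaptive designs when $nM\le S^A$, with constants depending also on $A$. The lower bounds hold for every $K\ge1$.*

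Once $N\ge\sqrt S$, the community is worth order $\sqrt S$ spike-ins for this purpose. The gain is larger because only two groups of sites need to be calibrated against each other.

### 3.2 Varying $n$, $M$ and $K$

In the range $2\le K\le\sqrt S$, replication enters the rate only through $B=MK$. The worth of the community grows as $B^{1/3}$ until $B$ reaches $\sqrt S$, and then stops growing.

For fixed designs the number of sites does not affect the rate in Proposition 3.2. For adaptive designs it eventually does.

**Proposition 3.4.** *Let $M=1$, $K=2$, $S^\star=0$ and $S\ge4$. For all sufficiently large $n$, depending on $S$ and the variances, there is an adaptive design with $R(\mathcal D)-R_\infty\le CS^{-1/2}$.*

Every fixed design in this setting has excess at least $cS^{-1/3}$. The restriction on $nM$ in Proposition 3.2(a) therefore cannot be dropped. The adaptive design searches for a rare extract dominated by about $\sqrt S$ species and uses it as a natural set of spike-ins.

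### 3.3 Spike-ins

For fixed designs we can also give a bound with explicit constants.

**Proposition 3.5.** *Let $\Gamma=I$. Every fixed design satisfies*

$$R(\mathcal D)\ge\min_{0\le z\le1}F\left(\eta+\tfrac12(\tau^2+\sigma^2)z,\;1-z\right).\tag{3}$$

*The standard design is exactly optimal among fixed designs whenever*

$$\eta\,\frac{\tau^2}{\tau^2+\sigma^2/M+\sigma_y^2/B}\ \ge\ \left\{\frac{\tau^2+\sigma^2}{2(S-1)}\right\}^{1/2}.\tag{4}$$

Since $\eta\ge S^\star/(S+S^\star)$, condition (4) holds for large $S$ once $S^\star\ge C\sqrt S$.

As an illustration, take $S=40$, $\tau=\sigma=0.5$ and $\sigma_u=1$, as in the simulations of Diana et al., together with $\sigma_y=0.1$, $\omega=0.5$ and $M=K=2$. Table 1 shows that no fixed design without spike-ins can match the standard design with three.

*Table 1: Excess variance, computed from (2) and (3).*

| Design | $S^\star$ | $R-R_\infty$ |
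|---|---|---|
| Standard | 0 | 0.248 |
| Standard | 1 | 0.0048 |
| Standard | 2 | 0.0024 |
| Standard | 3 | 0.0016 |
| Any fixed design | 0 | at least 0.0023 |

## 4 Discussion

The pipeline term in (1) depends on the laboratory design. With $K\ge2$, mixing removes the excess variance as the number of species grows, without extra PCRs or spike-ins. It does so slowly, and our lower bounds show that the slow rate is unavoidable for the designs they cover. For communities of moderate size, Table 1 supports the use of a few spike-ins.

All results concern the normal approximation with known variances. We have not modelled false positives, false negatives, limited read depth or pipetting error, and these may change the exponents. In particular, Lemma 3 uses moment bounds on biomass and its reciprocal, which fail when a species can be entirely absent from a sample.

Within the model, we have not found the best constants in Proposition 3.2. We have not proved a matching upper bound for $K=1$ or $K>\sqrt S$. We also leave open whether the rate in Proposition 3.4 is the best possible for unlimited $n$.

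---

# Supplementary material: proof of study design results

## S.1 Lemmas

For $f\in\mathbb R^S$, write $\langle f\rangle=S^{-1}\sum_sf^s$ and $\operatorname{var}(f)=\langle f^2\rangle-\langle f\rangle^2$. Let $\Pi=I-J/n$ act on sites, and let $P_0=J/S$ and $P_1=I-P_0$ act on species. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\operatorname{mmse}(\psi)=\mathbb E|\psi-\mathbb E(\psi\mid y)|^2$.

We use two standard inequalities (see Boucheron et al., 2013).

- *Gaussian Poincaré.* If $Z$ is normal with covariance $\Omega$ and $h$ is smooth and Lipschitz, then $\operatorname{Var}h(Z)\le\mathbb E(\nabla h^\top\Omega\nabla h)$.
- *Marcinkiewicz–Zygmund.* For independent centred $Z_s$ and $q\ge2$, $\|\sum_sZ_s\|_q\le C_q(\sum_s\|Z_s\|_q^2)^{1/2}$.

Let $\bar v$ be the $n\times S$ matrix with entries $\bar v_i^s=M^{-1}\sum_mv_{im}^s$, and put

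$$V_j=\frac{\operatorname{mmse}(\Pi\bar vP_j)}{(n-1)d_j},\qquad V_j^\infty=\frac1{\nu_j^{-1}+B/\sigma_y^2}.$$

Note that $c/B\le V_j^\infty\le\sigma_y^2/B$ and $c\le\kappa_j\le1$.

**Lemma 1.** *The relations (2) hold, and every design satisfies*

$$R(\mathcal D)-R_\infty=\frac2S\sum_{j=0}^1d_j\kappa_j^2\,(V_j-V_j^\infty).\tag{5}$$

*Proof.* Summing over pairs of sites gives $R=2\operatorname{mmse}(\Pi l)/\{S(n-1)\}$. Since $\Gamma$ has constant row sums, the deviations $v_{im}^s-\bar v_i^s$ are independent of $(l,\bar v)$. The rows of $\bar v$ are independent, with covariance $\nu_0P_0+\nu_1P_1$.

Normal conditioning therefore writes $l$ as $\bar v(\kappa_0P_0+\kappa_1P_1)$ plus a residual that is independent of $(v,y)$. The residual has independent rows with covariance $(g\sigma^2/M)(\kappa_0P_0+\kappa_1P_1)$. Hence

$$R=\frac2S\sum_jd_j\left(\kappa_jg\sigma^2/M+\kappa_j^2V_j\right).$$

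In the standard design, $\Pi\bar v$ and the contrasts between site averages of $y$ are jointly independent of the overall average and the within-site deviations of $y$. After conditioning on the spike-ins, the noise in each normalised site contrast has covariance

$$\frac1B\left\{\sigma_y^2I+\frac{\sigma_u^2}{1+\rho S^\star}J\right\}=\frac{\sigma_y^2}{B}\left(\eta^{-1}P_0+P_1\right).$$

This gives $R(\mathcal D_0)=F(\eta,1)$. When the $u_r$ are known, $\eta$ is replaced by 1, which gives $R_\infty$ and (5).

Finally, $\nu_0^{-1}\le1/(S\omega^2)\le C\eta B$, because $\eta\ge1/(1+\rho S)$. Thus

$$F(\eta,1)-F(1,1)\asymp\frac{1-\eta}{S\eta B}=\frac{\rho}{B(1+\rho S^\star)}.\qquad\square$$

We now measure mixing. The share of site $i$ in species $s$ of PCR $r$ is

$$p_{ri}^s=\frac{\sum_m\pi_{rim}w_{im}^s}{\sum_{i',m}\pi_{ri'm}w_{i'm}^s},$$

and $p_r^s$ is the corresponding probability vector over sites. Define

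$$G_i=\sum_r\langle p_{ri}(1-p_{ri})\rangle,\qquad H_i=\sum_r\operatorname{var}(p_{ri}),\qquad N_i=\sum_r\langle p_{ri}\rangle,$$

$$z=\frac{\sum_i\mathbb EG_i}{(n-1)B},\qquad z'=\frac{\sum_i\mathbb EH_i}{(n-1)B}.$$

The quantity $G_i$ will measure the price of mixing and $H_i$ its benefit. For a probability vector $p$ we have $|\Pi p|^2=1-1/n-\sum_ip_i(1-p_i)$. Therefore $0\le z\le1$ and

$$\mathbb E\sum_r\langle|\Pi p_r|^2\rangle=(n-1)B(1-z).\tag{6}$$

In Lemmas 2 and 4 we reveal $\lambda$ to the estimator, which can only reduce its error. Let $f$ be the joint density of $(v,\lambda,y)$. Given $v$, $\lambda$ and the earlier PCRs, $y_r$ is normal with precision matrix $\sigma_y^{-2}(I-\theta J)$.

**Lemma 2.** *For every fixed or adaptive design there are $x_0,x_1\in[0,1-z]$ such that*

$$V_j\ge\frac1{\nu_j^{-1}+x_jB/\sigma_y^2},\qquad x_0=\eta(1-z)+(1-\eta)z',\qquad \frac1S\sum_jd_jx_j=(1-\theta)(1-z).$$

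*Proof.* Take unit vectors $\alpha$ in the range of $\Pi$ and $b$ in the range of $P_j$. Let $\psi=\alpha^\top\bar vb$. Let $\partial$ denote differentiation in the direction that moves each $v_{im}^s$ at speed $\alpha_ib_s$, so that $\partial\psi=1$.

The density $f$ has Gaussian tails in $v$. For any square-integrable estimator $T$, integration by parts gives $\mathbb E\{(T-\psi)\,\partial\log f\}=1$. By Cauchy–Schwarz, $\mathbb E(T-\psi)^2\ge1/\mathbb E(\partial\log f)^2$, which is the van Trees inequality.

The score $\partial\log f$ is the sum of a prior term, of variance $1/\nu_j$, and one martingale difference for each PCR. The conditional mean of $y_r^s$ has derivative $b_s\alpha^\top p_r^s$ for native species and zero for spike-ins. So $\mathbb E(\partial\log f)^2=\nu_j^{-1}+\sigma_y^{-2}\mathcal I(\alpha,b)$, where

$$\mathcal I(\alpha,b)=\mathbb E\sum_r\left\{\sum_sb_s^2(\alpha^\top p_r^s)^2-\theta\Big(\sum_sb_s\,\alpha^\top p_r^s\Big)^2\right\}\ge0.$$

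Define $Bx_j$ as the average of $\mathcal I(\alpha,b)$ over orthonormal bases of the two ranges. Jensen's inequality gives the bound on $V_j$.

The average of $b_s^2$ over either species basis is $1/S$. Dropping the negative term and using (6) gives $x_j\le1-z$. Together the two species bases form an orthonormal basis of $\mathbb R^S$. Summing the expression in braces over all $\alpha$ and $b$ therefore gives $(1-\theta)\sum_s|\Pi p_r^s|^2$, which proves the last identity.

For $j=0$, the sum of that expression over $\alpha$ is

$$\langle|\Pi p_r|^2\rangle-(1-\eta)|\Pi\langle p_r\rangle|^2=\eta\langle|\Pi p_r|^2\rangle+(1-\eta)\sum_i\operatorname{var}(p_{ri}).$$

This gives the formula for $x_0$. $\square$

The next lemma is the source of the cube root.

**Lemma 3.** *On a probability space, let $W$ and $W'$ be positive functions with $\int(W^4+W^{-4})\le\mu$ and $\int(W'^4+W'^{-4})\le\mu$. For constants $b,b'\ge0$, not both zero, let $p=bW/(bW+b'W')$. Then*

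$$\min\left\{\int p^2,\ \int(1-p)^2\right\}\le16\mu^2\left\{\int p(1-p)\right\}^2.$$

*Proof.* By symmetry assume $t=b/b'\le1$, and put $U=W/W'$. Cauchy–Schwarz gives $\int U^{\pm2}\le\mu$. Since $p\le tU$, we have $\int p^2\le\mu t^2$. Also

$$p(1-p)=\frac{tU}{(1+tU)^2}\ge\frac{t}{2+U+U^{-1}}.$$

By Jensen's inequality and $\mu\ge1$, its integral is at least $t/(4\sqrt\mu)$. $\square$

**Lemma 4.** *Let $\phi(x)=\min(x,x^2)$. For every fixed design, and every adaptive design with $nM\le S^A$,*

$$\frac{V_0}{S}\ge\frac{c}{S\phi(Bz)+B(1+S^\star)}.$$

*In the adaptive case $c$ depends also on $A$.*

*Proof.* Since $\sum_iN_i=nB$ and $\sum_i\mathbb EG_i\le nBz$, at least half of the sites satisfy both $\mathbb EN_i\le4B$ and $\mathbb EG_i\le4Bz$. Fix such a site. We first show that

$$\mathbb P\{H_i\le C\phi(Bz),\ N_i\le32B\}\ge\tfrac12.\tag{7}$$

The function $x^4+x^{-4}$ is convex on $(0,\infty)$, so the moment condition of Lemma 3 is preserved by convex combinations.

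For a fixed design, apply Lemma 3 under the law of $v$. Take $W$ and $W'$ to be the volume-weighted averages of the biomasses of species $s$ from site $i$ and from the other sites. If either group has zero volume, the share is constant and there is nothing to prove. We obtain

$$\mathbb E\operatorname{var}(p_{ri})\le C\{\mathbb E\langle p_{ri}(1-p_{ri})\rangle\}^2.$$

Each expectation in braces is at most $\min(1,\mathbb EG_i)$, so $\mathbb EH_i\le C\phi(\mathbb EG_i)\le C\phi(Bz)$. Markov's inequality gives (7).

For an adaptive design, put $\tilde w_{im}^s=e^{-a_i}w_{im}^s$. These variables are independent across species. The Marcinkiewicz–Zygmund and Markov inequalities with exponent $2A$ give, for large $\mu$,

$$\mathbb P\left\{\max_{i,m}\langle\tilde w_{im}^4+\tilde w_{im}^{-4}\rangle>\mu\right\}\le C\,nM\,S^{-A}\mu^{-2A}.$$

Choose the constant $\mu$ so that this is at most $1/8$. Outside this event, Lemma 3 applies under the uniform measure on species, simultaneously for all choices of volumes, because the factors $e^{a_i}$ can be absorbed into the volumes. Hence $H_i\le C\phi(G_i)$. The events $G_i>32Bz$ and $N_i>32B$ each have probability at most $1/8$, so (7) follows.

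Now let $f_\delta$ be $f$ evaluated after adding $\delta\in(0,1]$ to every $v_{im}^s$ at site $i$. This raises the conditional mean of $y_r^s$, for $s\le S$, by

$$\Delta_r^s=\log\{1+(e^\delta-1)p_{ri}^s\}.$$

As a function of $p_{ri}^s$, this is $2\delta$-Lipschitz and vanishes at zero.

Under $f$ we have $\log(f_\delta/f)=Z-\Lambda/2$. Here $Z$ is a sum of conditionally normal martingale differences, first one for the prior and then one for each PCR, and $\Lambda$ is the sum of their conditional variances. Using $S\eta\le S^\star+1/\rho$,

$$\Lambda=\frac{\delta^2S}{\nu_0}+\frac1{\sigma_y^2}\sum_r\left\{S\operatorname{var}(\Delta_r)+S\eta\langle\Delta_r\rangle^2\right\}\le\frac{\delta^2}{\omega^2}+\frac{4\delta^2}{\sigma_y^2}\left\{SH_i+(S^\star+\rho^{-1})N_i\right\}.$$

Take $\delta^2=c/\{S\phi(Bz)+B(1+S^\star)\}$ with $c$ small. Then (7) gives $\mathbb P(\Lambda\le1)\ge1/2$.

Stop the martingale just before its accumulated conditional variance exceeds 1. The stopped sum has variance at most 1 and equals $Z$ when $\Lambda\le1$. Chebyshev's inequality gives $\mathbb P(\Lambda\le1,\ Z\ge-2)\ge1/4$, and hence $\int\min(f,f_\delta)\ge e^{-5/2}/4$.

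Let $\psi_i=\langle\bar v_i\rangle-n^{-1}\sum_{i'}\langle\bar v_{i'}\rangle$. The shift raises $\psi_i$ by $\delta'=\delta(1-1/n)\ge\delta/2$. For any estimator $T$, a change of variables gives

$$2\,\mathbb E(T-\psi_i)^2=\int(T-\psi_i)^2f+\int(T-\psi_i-\delta')^2f_\delta\ge\frac{\delta'^2}{2}\int\min(f,f_\delta)\ge c\delta^2.$$

This holds at half of the sites or more, and $V_0/S=(n-1)^{-1}\sum_i\operatorname{mmse}(\psi_i)$. $\square$

The last lemma supplies the calibration used in the upper bound.

**Lemma 5.** *Let $S\ge18$ and $0<t\le1$. Let $w$ and $w'$ be the biomass vectors of two mixtures, and put $D^s=\log(w'^s/w^s)$. Suppose that $\|e^{\pm D^s}\|_q\le C_q$ for all $s$ and all finite $q$. Suppose also that $D$ is the sum of a $\mathrm N(0,2\tau^2I)$ vector and an independent vector. If a fixed design contains $k$ PCRs of each of $w$, $w'$ and $w+tw'$, then*

$$\operatorname{mmse}\langle D\rangle\le\frac{C}{Skt^2},$$

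*where $C$ may depend on the $C_q$.*

*Proof.* Define $\Phi(h)=\log\langle e^h\rangle-\langle h\rangle$, which is unchanged when a constant is added to $h$. Put $D_1=\log(1+te^D)$, and let $h$ be any of $D$, $-D$, $D_1$ and $D_1-D$.

By averaging the replicates of each mixture and taking a difference, we observe $\hat h=h+\bar u+\bar\varepsilon$. Here $\bar u$ is common to all species, and the $\bar\varepsilon^s$ are independent $\mathrm N(0,2\sigma_y^2/k)$ variables, independent of $v$. We claim that

$$\|\Phi(\hat h)-\sigma_y^2/k-\Phi(h)\|_4\le C(Sk)^{-1/2}.\tag{8}$$

The variable on the left equals $\log T-\langle\bar\varepsilon\rangle$, where

$$T=\sum_sb_se^{\bar\varepsilon^s-\sigma_y^2/k},\qquad b_s=\frac{e^{h^s}}{S\langle e^h\rangle},\qquad \sum_sb_s^2\le\frac{\langle e^{2h}\rangle\langle e^{-h}\rangle^2}{S}.$$

All moments of $e^{\pm h^s}$ are bounded uniformly in $t$. Conditionally on $v$, $T$ has mean 1, and the Marcinkiewicz–Zygmund inequality gives $\|T-1\|_8\le C(Sk)^{-1/2}$. By Jensen's inequality, $1/T\le\sum_sb_se^{-\bar\varepsilon^s+\sigma_y^2/k}$, so $\|1/T\|_8\le C$. Since $|\log T|\le|T-1|(1+1/T)$, the claim follows.

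Now put $x=t\langle e^D\rangle$ and $Q=\langle e^D\rangle\langle e^{-D}\rangle$, and define

$$\chi_1=\Phi(D_1)-\Phi(D_1-D)+\Phi(-D)=\log\frac{1+x}{1+x/Q},$$

$$\chi_2=\Phi(D)+\Phi(-D)-\chi_1=\log\frac{Q+x}{1+x}.$$

We have $Q=S^{-2}\sum_{s,s'}\cosh(D^s-D^{s'})\ge1+\operatorname{var}(D)$. Moreover, $S\operatorname{var}(D)/(2\tau^2)$ is conditionally noncentral chi-squared, so it stochastically dominates a central chi-squared variable with $S-1\ge17$ degrees of freedom. Hence $Q>1$ almost surely and $\|(Q-1)^{-1}\|_8\le C$.

Since $e^{\chi_1}-1=x(Q-1)/(Q+x)$ and $1-e^{-\chi_2}=(Q-1)/(Q+x)$, we obtain the identity

$$\langle D\rangle=\log(e^{\chi_1}-1)-\log(1-e^{-\chi_2})-\log t-\Phi(D).\tag{9}$$

The functions $\log(e^\chi-1)$ and $\log(1-e^{-\chi})$ have positive decreasing derivatives on $(0,\infty)$. At $\chi_1$ and $\chi_2$ respectively, these derivatives are

$$1+\frac{Q+x}{x(Q-1)}\qquad\text{and}\qquad\frac{1+x}{Q-1}.$$

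By Hölder's inequality, both have $L^4$ norm at most $C/t$.

Let $v^\circ$ be a draw from the posterior, conditionally independent of $v$ given $y$. Then $(v^\circ,y)$ has the same law as $(v,y)$. By (8), each of $\chi_1$, $\chi_2$ and $\Phi(D)$ differs between $v$ and $v^\circ$ by at most $C(Sk)^{-1/2}$ in $L^4$.

Apply the mean value theorem to (9), bounding each derivative by the sum of its values at $v$ and $v^\circ$. Cauchy–Schwarz gives

$$2\operatorname{mmse}\langle D\rangle=\mathbb E\{\langle D\rangle(v)-\langle D\rangle(v^\circ)\}^2\le\frac{C}{Skt^2}.\qquad\square$$

## S.2 Proofs

### Proof of Proposition 3.1

The supremum is at least the Bayes risk under any prior. The proofs of (5) and Lemma 2 remain valid for $\omega=0$, when $\nu_0=\nu_1$ and $\kappa_0=\kappa_1$. By convexity and monotonicity, the Bayes risk under this prior is at least

$$F(x_0,x_1)\ge F(1-\theta,1-\theta).$$

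As $\tau\to\infty$, the right side tends to $2\sigma^2/M+2\sigma_y^2/\{B(1-\theta)\}$. Finally, $(1-\theta)^{-1}=1+\rho/\{1+\rho(S^\star+S-1)\}$. $\square$

### Proof of Proposition 3.2(a)

Write $\mathcal E=R(\mathcal D)-R_\infty$. Lemma 2 gives $V_j-V_j^\infty\ge c(1-x_j)/B\ge0$. By (5),

$$\mathcal E\ge\frac cB\{1-(1-\theta)(1-z)\}\ge\frac cB\max(\theta,z).\tag{10}$$

Since $\theta\ge c/(S+S^\star)$, this proves the result if $S^\star\ge S$ or $z\ge1/S_{\rm eq}$.

Suppose instead that $S^\star<S$ and $z<1/S_{\rm eq}$. Then (10) gives $1/(BS)\le C\mathcal E$, and (5) gives

$$V_0/S\le C\mathcal E+\sigma_y^2/(BS)\le C\mathcal E.$$

Because either $S_{\rm eq}^2=S$ or $S_{\rm eq}^3=BS$, we also have

$$S\phi(Bz)\le\min\left(SB/S_{\rm eq},\ SB^2/S_{\rm eq}^2\right)\le BS_{\rm eq}.$$

Lemma 4 and $S_{\rm eq}\ge1$ complete the proof. $\square$

### Proof of Proposition 3.2(b)

If $S<18$ or $S^\star\ge S_{\rm eq}$, use (2). Otherwise it suffices to bound the excess by $C/(BS_{\rm eq})$. Since $\Pi$ is a contraction that removes constants, $V_0/S\le\max_{i\ge2}\operatorname{mmse}\langle\bar v_1-\bar v_i\rangle$. Hence (5) gives

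$$R(\mathcal D)-R_\infty\le2(V_1-V_1^\infty)+2\max_{i\ge2}\operatorname{mmse}\langle\bar v_1-\bar v_i\rangle.\tag{11}$$

Put $\gamma=\nu_1/(\nu_1+\sigma_y^2/B)$, so that $1-\gamma\le C/B$.

*Trace design.* Since $K\ge2$, an unmixed PCR of each extract remains. Lemma 5 applies with $k=1$ and $D=v_{11}-v_{i1}$. The difference $\langle D\rangle-\langle\bar v_1-\bar v_i\rangle$ is an average of $S$ independent centred variables of bounded variance. The second term of (11) is therefore at most $C/(St^2)$.

Let $\bar y$ contain the averages of the native log-reads over the $B$ PCRs assigned to each site. Then

$$\Pi\bar yP_1=\Pi(\bar v+\bar\varepsilon+b)P_1.$$

Here $\bar\varepsilon$ has independent $\mathrm N(0,\sigma_y^2/B)$ entries, $b_1=0$, and $b_i^s=B^{-1}\log(1+tw_{11}^s/w_{i1}^s)$ for $i\ge2$. In particular, $\mathbb E|b|^2\le C(n-1)St^2/B^2$.

The estimator $\gamma\Pi\bar yP_1$ of $\Pi\bar vP_1$ has error

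$$\Pi\{\gamma\bar\varepsilon-(1-\gamma)\bar v\}P_1+\gamma\Pi bP_1.$$

The first term has mean square $(n-1)(S-1)V_1^\infty$. Since $\bar\varepsilon$ is independent of $b$, only $(1-\gamma)\bar v$ contributes to the cross term. Using $\mathbb E|\Pi\bar vP_1|^2=(n-1)(S-1)\nu_1$ and Cauchy–Schwarz,

$$V_1-V_1^\infty\le C(1-\gamma)t/B+Ct^2/B^2\le Ct/B^2.$$

With the stated $t$, the right side of (11) is at most $CB^{-4/3}S^{-1/3}\le C/(BS_{\rm eq})$.

*Composite design.* The design is feasible because $2k\le B/\sqrt S\le M$. Lemma 5 applies with $t=1$ and $D=\log(\bar w_1/\bar w_i)$, the moment bounds following from Jensen's inequality. We have $\langle D\rangle-\langle\bar v_1-\bar v_i\rangle=\langle h_1-h_i\rangle$, where

$$h_i^s=\log\Big(M^{-1}\sum_me^{\zeta_{im}^s}\Big)-M^{-1}\sum_m\zeta_{im}^s.$$

These variables are independent and identically distributed over $(i,s)$. The partial derivatives of $h_i^s$ are $e^{\zeta_{im}^s}/\sum_{m'}e^{\zeta_{im'}^s}-1/M$. By Jensen's inequality and Cauchy–Schwarz, each has mean square at most $C/M^2$.

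Since $\Gamma$ has operator norm $g$, the Poincaré inequality gives $\operatorname{Var}h_i^s\le C/M$. The second term of (11) is thus at most $C/(Sk)+C/(SM)\le C/(Sk)$.

Now form $\bar y$ from the remaining single-extract PCRs, averaging first within samples and then within sites. The corresponding noise $\bar\varepsilon$ has entries of variance

$$\frac{\sigma_y^2}{M^2}\left(\frac{M-2k}{K}+\frac{2k}{K-1}\right)\le\frac{\sigma_y^2}{B}+\frac{4k\sigma_y^2}{B^2}.$$

The estimator $\gamma\Pi\bar yP_1$ gives $V_1-V_1^\infty\le Ck/B^2$. With the stated $k$, the right side of (11) is at most $C/(B\sqrt S)\le C/(BS_{\rm eq})$. $\square$

### Proof of Proposition 3.3

The vectors $\beta_0+\beta$ and $\beta_0-\beta$ are independent $\mathrm N(0,2\tau_\beta^2I+2\omega_\beta^2J)$. Regard them as the log-biomasses of two sites, each with $nM/2$ samples and budget $N/2$.

The collection errors then have variance $\tau^2+\sigma^2$. Their correlation matrix is block diagonal and positive definite, with nonnegative entries and row sums $g=(M\tau^2+\sigma^2)/(\tau^2+\sigma^2)$. This is an instance of the model of Section 2, and its criterion $R$ equals $4R^\beta$. Apply Proposition 3.2. $\square$

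### Proof of Proposition 3.4

Put $k=\lfloor\sqrt S\rfloor$, so that $S-k\ge k$. Let $v^*\in\mathbb R^S$ have its first $k$ coordinates equal to $L$ and the rest equal to $-L$, where $L$ is chosen below.

First run one unmixed PCR $y_i$ for each site. Normal conditioning gives $v_i=\Omega(y_i-\lambda)+\tilde v_i$ for an invertible matrix $\Omega$. The residuals $\tilde v_i$ are independent copies of a normal vector, and are independent of $\lambda$ and these reads. Let $i^*$ minimise $|\Omega y_i-v^*|$. Then run one PCR of $w_i+w_{i^*}$ for every $i$.

The minimum distance decreases to zero almost surely as $n\to\infty$. It is bounded by $|\Omega y_1-v^*|$, which has all exponential moments. Also, $\tilde v_{i^*}$ has the same law as $\tilde v_1$. By dominated convergence and Hölder's inequality,

$$\limsup_{n\to\infty}\mathbb E\,e^{4|v_{i^*}-v^*|}\le C_S,$$

where $C_S$ depends on $S$ and the variances but not on $L$.

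Define idealised second-round data by replacing $\log(w_i^s+w_{i^*}^s)$ with $v_{i^*}^s$ for $s\le k$, and with $v_i^s$ for $s>k$. The change is at most $w_i^s/w_{i^*}^s$ in the first case and $w_{i^*}^s/w_i^s$ in the second. By Cauchy–Schwarz, its mean square, averaged over sites, has upper limit at most $C_Se^{-2L}$.

In each idealised PCR, subtract the mean log-read over $s\le k$ from the mean over $s>k$. The result is $\langle v_i\rangle$, plus a term common to all sites, plus an error of mean square at most $C/k$. Applying $\Pi$ removes the common term. For the idealised data this gives $V_0/S\le C/k$.

Species contrasts supported on $s>k$ form a space of dimension $S-k-1$. On this space the idealised data provide two unmixed replicates, so the linear estimator of the standard design has error $V_1^\infty$ per dimension. Estimate the remaining $k$ orthogonal contrasts by zero, with error $\nu_1$ each. For the idealised data this gives $V_1-V_1^\infty\le Ck/S$.

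Both estimators apply a fixed linear map to each site's data, followed by $\Pi$. For large $n$, applying them to the actual data therefore changes their normalised root mean squared errors by at most $C_Se^{-L}$. Take $L$ large, and then $n$ large. By (5), the excess is at most $C(1/k+k/S)\le CS^{-1/2}$. $\square$

### Proof of Proposition 3.5

Fix $r$, $i$ and $s$, write $p=p_{ri}^s$, and condition on $a=(a_1,\dots,a_n)$. The covariance matrix of the log-biomasses of species $s$ in the samples is then block diagonal over sites, with entries at most $\tau^2+\sigma^2$.

The derivatives of $p$ with respect to the log-biomasses at site $i$ are nonnegative and sum to $p(1-p)$. The other derivatives are nonpositive and sum to $-p(1-p)$. By the Poincaré inequality,

$$\operatorname{Var}(p\mid a)\le2(\tau^2+\sigma^2)\,\mathbb E\{p^2(1-p)^2\mid a\}\le\tfrac12(\tau^2+\sigma^2)\,\mathbb E\{p(1-p)\mid a\}.$$

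Species are identically distributed given $a$, so $\mathbb E\operatorname{var}(p_{ri})\le\mathbb E\operatorname{Var}(p\mid a)$. Hence $z'\le\frac12(\tau^2+\sigma^2)z$. Lemma 2 now gives $x_0\le\eta+\frac12(\tau^2+\sigma^2)z$ and $x_1\le1-z$. Since $R(\mathcal D)\ge F(x_0,x_1)$ and $F$ decreases in each argument, (3) follows.

The function minimised in (3) is convex in $z$ and equals $R(\mathcal D_0)$ at $z=0$. Its derivative there has the sign of

$$(S-1)(\kappa_1V_1^\infty)^2-\frac{\tau^2+\sigma^2}{2}\left(\frac{\kappa_0}{\nu_0^{-1}+\eta B/\sigma_y^2}\right)^2.$$

The last fraction is at most $\sigma_y^2/(\eta B)$, while

$$\kappa_1V_1^\infty=\frac{\sigma_y^2}{B}\cdot\frac{\tau^2}{\tau^2+\sigma^2/M+\sigma_y^2/B}.$$

Under (4) the derivative is nonnegative, so the minimum is attained at $z=0$. $\square$
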